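# A VARIABLE METRIC ALGORITHM FOR GENERALIZED EQUATIONS WITH AN ANGLE CONDITION MODULO A SUBSPACE

Claude

*Autonomous unpublished manuscript*

## FOREWORD

Uryas'ev's convergence theorem for generalized equations requires every value of the map to form a uniformly acute angle with the direction to the solution. A single kink can destroy this property.

Here the solution is assumed to be unique and to have a positive margin $\omega(\rho)$ outside each $\rho$-neighbourhood. The angle condition, with constant $\alpha$, is imposed only at small scales and only modulo a subspace of dimension $k$, which may change with the scale. An algorithm that is given none of these data reaches accuracy $\varepsilon$ after $O((k+\alpha^{-2})\ln(1/\omega(\varepsilon/3)))$ evaluations of the map, plus a number independent of $\varepsilon$. For power-law margins with a fixed exponent, small $\alpha$ and large dimension, the leading term has optimal order among deterministic methods.

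## CONTENTS

1. Introduction
2. Outline of the approach
3. Convergence
4. Can the estimates be improved?
5. How can the conditions be verified?

References

## 1. INTRODUCTION

We are concerned with the generalized equation

$$0\in G(x) \tag{1}$$

and, more generally, with finding $x^*\in X$ and $g^*\in G(x^*)$ such that

$$\langle g^*,x^*-x\rangle\ge0\quad\text{for all }x\in X. \tag{2}$$

The set $X\subseteq\mathbb R^n$ is closed and convex, and the multivalued map $G$ has nonempty values on $X$. Problem (1) corresponds to $X=\mathbb R^n$. An *evaluation* at $x\in X$ returns an arbitrary element of $G(x)$.

Uryas'ev [1] proposed a variable metric algorithm for (1). His main theorem asserts its convergence to the unique solution $x^*$ if, for some $\alpha>0$,

$$\langle g,x^*-x\rangle\ge\alpha\|g\|\,\|x^*-x\|\quad\text{for all }x\text{ and all }g\in G(x), \tag{3}$$

and if the steps and matrices satisfy further conditions. No rate is given.

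Rates under (3) are available for other methods. Given $\alpha$ and a bound $R$ on the initial distance, the geometric step rule of N.Z. Shor [2] and J.-L. Goffin [3] reaches accuracy $\varepsilon$ after $O(\alpha^{-2}\ln(R/\varepsilon))$ evaluations. Cutting-plane methods [4], [5] replace $\alpha^{-2}$ by $n$ and depend on $\alpha$ only logarithmically. I. Anagnostides et al. [6] obtained a polynomial cutting-plane method for Lipschitz variational inequalities under the Minty condition. The transition between the two kinds of estimate was studied by A. Rodomanov and Yu. Nesterov [7]. M. Obozov and A. Gasnikov [8] determined it for several problems, including convex feasibility with an inscribed ball.

Condition (3) is restrictive. For $n\ge2$ it fails, in every fixed metric, for

$$G(x)=-x-\partial|\langle e_1,x\rangle| ,$$

as one sees from $x=te_2$, $g=e_1-te_2$, $t\to0$. Only one direction is responsible, yet cutting-plane estimates charge for all $n$.

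For minimization with access to function values, such kinks can be handled without dependence on $n$. D. Davis and L. Jiang [9] obtained a local estimate $O(\ln^3(1/\varepsilon))$ under quadratic growth and an active manifold assumption. Z. Lin and Z. Zhang [10] obtained $O(q\sqrt{L/\mu}\,\ln(1/\varepsilon))$ for convex functions with $q$ pieces of smoothness $L$ and growth constant $\mu$. In problem (2) there is no objective function, and we shall assume neither antimonotonicity nor continuity.

We replace (3) by two weaker requirements. We say that $G$ has *margin* $\omega$ at a solution $x^*$ if, for every $\rho>0$, we have $0<\omega(\rho)\le\rho$ and

$$g\ne0,\quad \langle g,x^*-x\rangle\ge\omega(\rho)\|g\|\qquad\text{for }x\in X,\ \|x-x^*\|\ge\rho,\ g\in G(x). \tag{4}$$

The solution is then unique. Let $k\ge0$ be an integer and $0<\alpha\le1$. We call $(k,\alpha)$ *admissible at scale* $\rho$ if some subspace $V_\rho$ of dimension at most $k$ satisfies

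$$\langle g,x^*-x\rangle\ge\alpha\rho\operatorname{dist}(g,V_\rho)\qquad\text{for }x\in X,\ \|x-x^*\|\ge\rho,\ g\in G(x). \tag{5}$$

The idea of setting aside a subspace of kink directions comes from the $\mathcal{VU}$-decomposition of convex functions [11]. Admissibility persists when $k$ increases or $\alpha$ decreases. Under (4) the pair $(n,1)$ is admissible at all scales. Under the hypotheses of [1] so is $(0,\alpha)$, and $\omega(\rho)=\alpha\rho$ is a margin.

Theorem 1 proves that a new algorithm converges under (4) alone. The algorithm uses only the directions $g/\|g\|$ and is given no constants of the problem. Simultaneously for all pairs admissible at small scales, it needs

$$O\Big((k+\alpha^{-2})\ln\frac1{\omega(\varepsilon/3)}\Big)$$

evaluations, plus a term independent of $\varepsilon$. If $k,\alpha,\omega,R$ are known and (5) holds up to scale $R$, Theorem 2 gives

$$O\Big(\alpha^{-2}\ln\frac{2R}\varepsilon+k\ln\frac R{\omega(\varepsilon/3)}\Big).$$

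The Shor–Goffin and cutting-plane estimates are the extreme cases $k=0$ and $k=n$. Theorem 3 gives a matching deterministic lower bound for power-law margins with a small coefficient, when $\alpha\le1/6$, $n\ge k+\alpha^{-2}$ and $\varepsilon$ is small.

There is a gain even within the class of [1]. For $G(x)=-x-\theta\|x\|\,\partial|\langle e_1,x\rangle|$ with large $\theta$, the best constant in (3) has order $1/\theta$. The classical estimates multiply $\ln(1/\varepsilon)$ by $\min\{\theta^2,n\}$. Ours multiply it by an absolute constant, because $(1,1)$ is admissible.

We count only evaluations and assume that auxiliary problems are solved exactly. The numerical constants are chosen for the proofs and are far too large for computation. Below, $C$ denotes absolute constants and $\ln_+t=\max\{0,\ln t\}$.

## 2. OUTLINE OF THE APPROACH

Suppose that we have stored a list of points $x_i\in X$ and directions $\xi_i=g_i/\|g_i\|$, $g_i\in G(x_i)$. By (4), each half-space $\{y:\langle\xi_i,y-x_i\rangle\ge0\}$ contains $x^*$. If $\|x_i-x^*\|\ge\rho$, then by (5) it also contains a disc of radius $\alpha\rho$ orthogonal to $V_\rho$. Distant points can therefore make the intersection thin in only $k$ directions. If it is thin in many more directions, some stored points must be near $x^*$. We construct a metric that detects this event and identifies such a point.

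Fix an *anchor* $z\in X$, a *radius* $r>0$ and a number $m\ge1$, and put $\sigma=r/\sqrt m$. Over $x\in X$ and symmetric positive definite $H$, solve

$$\text{minimize }\ \frac{\|x-z\|^2+\operatorname{tr}H^2}{2\sigma^2}-\ln\det\frac H\sigma-\frac n2\quad\text{subject to }\ \|H\xi_i\|\le\langle\xi_i,x-x_i\rangle\ \text{ for all }i. \tag{6}$$

The constraints say that the ellipsoid $\{x+Hu:\|u\|\le1\}$ lies in all the half-spaces. Thus (6) is a regularized form of the inscribed ellipsoid problem of [4]. Regularized determinants also appear in [8] and [12]. The objective is the relative entropy of two Gaussian measures, which is minimized under a constraint of the same form in [13].

New evaluations will be made at points of

$$Y=\{y\in X:\|H^{-1}(y-x)\|\le1/2\}.$$

Suppose that $g$ is returned at $x^+\in Y$. If $\langle g,y-x^+\rangle\le0$ for all $y\in X$, then $x^+$ solves (2) and all computation stops. Otherwise a small displacement of $x^+$ within $X$ lies strictly inside the old half-spaces and the new one. Hence (6) always satisfies Slater's condition.

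The objective is nonnegative and strictly convex, with compact level sets. Denote the unique solution by $(x,H)$ and the optimal value by $\Phi$. Put

$$l_i=\xi_i/\|H\xi_i\|,\qquad u_i=Hl_i,$$

so that $\|u_i\|=1$. Write the Lagrange multipliers as $\tau_i/\|H\xi_i\|$, with $\tau_i\ge0$. For $Z=\sum\tau_il_il_i^T$, stationarity in $H$ reads $(HZ+ZH)/2=H^{-1}-\sigma^{-2}H$. Its only solution is $Z=H^{-2}-\sigma^{-2}I$. Thus the metric $H^{-2}$ is a multiple of the identity plus rank-one corrections, and

$$\sum_i\tau_iu_iu_i^T=I-\sigma^{-2}H^2. \tag{7}$$

The other optimality conditions are

$$\langle l_i,x-x_i\rangle=1\ \text{ if }\tau_i>0,\qquad \sum_i\tau_i\langle l_i,y-x\rangle\le\sigma^{-2}\langle x-z,y-x\rangle\ \text{ for }y\in X. \tag{8}$$

Let $a_1\le\dots\le a_n$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_j$. By (7), $a_n\le\sigma$. Define

$$w_j=1-a_j^2/\sigma^2,\qquad \nu_q=w_1+\dots+w_q,\qquad \nu=\nu_n=\sum_i\tau_i,\qquad\Theta=m+2\nu.$$

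The number $\nu$ is a weighted count of the short axes. From (8),

$$\sum_i\tau_i\langle l_i,y-x_i\rangle\le\nu+\sigma^{-2}\langle x-z,y-x\rangle\quad\text{for }y\in X. \tag{9}$$

The algorithm reacts to two events. There is *drift* if $\|x-z\|^2>\sigma^2\Theta$. For $b>0$, the *test* $T(k,b)$ is positive if

$$\nu_q>2k+2a_q\Theta/b\quad\text{for some }q, \tag{10}$$

and negative otherwise.

For a positive test, take the least $q$ in (10) and let $P$ be the orthogonal projector onto the span of $v_1,\dots,v_q$. Give $x_i$ the mass $\tau_i\|Pu_i\|^2$. By (7) the total mass is $\nu_q$. Among the closed balls that are centred at stored points and carry more than half of the mass, choose a smallest one. Its centre is the *median* of the test. This selection rule goes back to [14]. The use of multipliers as a certificate of accuracy is familiar from [15].

## 3. CONVERGENCE

Put

$$m(k,\alpha)=4k+(216/\alpha)^2.$$

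The first procedure seeks the solution with trial values of $k$ and $\alpha$. Its output is called *confirmed* if it is returned at point 3, and *unconfirmed* otherwise.

**SEARCH** $(z^0,k,\alpha,\delta,\eta)$. Start with an empty list, $z=z^0$, $r=\delta$ and $m=m(k,\alpha)$.

1. Solve (6).
2. If there is drift and $r$ has never been halved, double $r$ and go to point 1. If there is drift and $r$ has been halved, return $z$.
3. If $T(0,\eta)$ is positive, return its median.
4. If $T(k,\alpha r/18)$ is positive, let $y$ be its median and do the following.
   - If $\|y-z\|>2r$, return $z$.
   - Otherwise put $z=y$ and halve $r$. Return $z$ if now $r\le\delta$, and go to point 1 if not.
5. Evaluate $G$ at $x$, extend the list and go to point 1.

Wrong trial values can give a wrong output. The second procedure examines an unconfirmed output with more cautious values $k'\ge k$, $\alpha'\le\alpha$.

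**CHECK** $(z,k,\alpha,k',\alpha',\delta,\eta)$. Start with an empty list, $m=m(k',\alpha')$ and $r=16\sqrt m\,\delta$, so that $\sigma=16\delta$.

1. Solve (6).
2. If there is drift, stop and reject.
3. If $T(0,\eta)$ is positive, return its median.
4. If $T(k',\alpha'r/18)$ is positive, return $z$.
5. If $T(k,\alpha\delta)$ is positive, stop and reject.
6. Choose $x^+\in Y$ with $\|x^+-z\|\ge2\delta$. If there is no such point, return $z$.
7. Evaluate $G$ at $x^+$, extend the list and go to point 1.

For $X=\mathbb R^n$, point 6 is a trust-region subproblem. For general $X$ it may be computationally expensive, although it needs no evaluations.

Define

$$k_j=2^j,\quad\alpha_j=2^{-j/2},\quad M_s=m(k_s,\alpha_s)=46660\cdot2^s,\quad\gamma_s=M_s^{-M_s},\quad\delta_s=\gamma_s^2,\quad\eta_s=\gamma_s^4.$$

**ALGORITHM**

**Step I** Choose $x^0\in X$ and put $s=0$.

**Step II** For $j=0,1,\dots,s$:

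1. Compute $z=\text{SEARCH}(x^s,k_j,\alpha_j,\delta_s,\eta_s)$.
2. If $z$ is confirmed, put $x^{s+1}=z$ and go to Step IV.
3. Run $\text{CHECK}(z,k_j,\alpha_j,k_s,\alpha_s,\delta_s,\eta_s)$. If it returns a point, take that point as $x^{s+1}$ and go to Step IV.

**Step III** If all trials were rejected, put $x^{s+1}=x^s$.

**Step IV** Increase $s$ by one and go to Step II.

If an evaluation reveals an exact solution, all later iterates are taken equal to it. The estimates below hold a fortiori in that case, and we do not mention it again.

**THEOREM 1** *Let:*

1. *$G$ have margin $\omega$ at a solution $x^*$ of (2);*
2. *$(k,\alpha)$ be admissible at every scale $0<\rho\le\rho_0$;*
3. *$\bar\kappa=\bar k+\bar\alpha^{-2}$, where $(\bar k,\bar\alpha)$ is admissible at all scales.*

*The pair $(n,1)$ may always be used in conditions 2 and 3. Put*

$$\Lambda=2+\bar\kappa+\ln_+\|x^0-x^*\|+\ln_+\frac1{\omega(\rho_0/3)}.$$

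*Then $x^s\to x^*$. For every $\varepsilon>0$ there is $s(\varepsilon)$ such that $\|x^s-x^*\|\le\varepsilon$ for all $s\ge s(\varepsilon)$, and $x^{s(\varepsilon)}$ is obtained after at most*

$$C\,(k+\alpha^{-2})\ln_+\frac1{\omega(\varepsilon/3)}+C\,\bar\kappa\,\Lambda\ln\Lambda \tag{11}$$

*evaluations.*

**PROOF** We first establish five properties of problem (6), then study the two procedures, and finally sum their costs. Write

$$d=\|z-x^*\|,\qquad\bar r=\max\{r,d\},\qquad D=\|x-z\|,\qquad t_i=\langle l_i,x^*-x_i\rangle\ge0.$$

**LEMMA 1** *(a) Drift implies $d>r$.*

*(b) Suppose there is no drift and $T(k,b)$ is positive with median $y$. Let $\rho>0$ and a subspace $V$ of dimension at most $k$ satisfy*

$$\langle\xi_i,x^*-x_i\rangle\ge(b\bar r/r)\operatorname{dist}(\xi_i,V)\quad\text{whenever }\|x_i-x^*\|\ge\rho.$$

*Then $\|x_i-x^*\|<\rho$ for some $i$, and $\|y-x^*\|<3\rho$.*

**PROOF** Inequality (9) at $x^*$ gives

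$$0\le\sum_i\tau_it_i\le\nu+\sigma^{-2}(Dd-D^2).$$

Since $Dd\le(D^2+d^2)/2$, we have $D^2\le d^2+2\nu\sigma^2$. Drift means $D^2>r^2+2\nu\sigma^2$, which proves (a).

Without drift, $Dr/\sigma^2\le\sqrt{m\Theta}\le m+\nu$, and so

$$\sum_i\tau_it_i\le\Theta\bar r/r. \tag{12}$$

Let $Q$ be the orthogonal projector onto $PHV$. Then $QP=Q$, and $\sum\tau_i\|Qu_i\|^2\le k$ by (7). The distance from $Pu_i=PHl_i$ to $PHV$ is at most $1$ and at most $a_q\operatorname{dist}(l_i,V)$. If $\|x_i-x^*\|\ge\rho$, it follows that

$$\|Pu_i\|^2\le\|Qu_i\|^2+a_q\operatorname{dist}(l_i,V)\le\|Qu_i\|^2+\frac{a_qr}{b\bar r}\,t_i .$$

By (12) and (10), these points have total mass at most $k+a_q\Theta/b<\nu_q/2$.

The points with $\|x_i-x^*\|<\rho$ therefore carry more than half of the mass. A ball of radius $2\rho$ about any one of them contains them all. The ball defining $y$ thus has radius at most $2\rho$, and it must contain one of these points. ∎

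**LEMMA 2** *Let $m=m(k,\alpha)$ and suppose there is no drift.*

*(a) If $T(k,\alpha r/18)$ is negative, then $\nu\le m$ and $D\le\sqrt3\,r$.*

*(b) If it is positive with median $y$, and $(k,\alpha)$ is admissible at scale $\bar r/18$, then $\|y-x^*\|<\bar r/6$. If also $\|y-z\|\le2r$, then $\bar r<3r$.*

**PROOF** Failure of (10) at $q=n$ gives

$$\nu\le2k+\frac{36\,\Theta}{\alpha\sqrt m}\le2k+\frac{m+2\nu}6.$$

Hence $\nu\le3k+m/4\le m$ and $D^2\le3m\sigma^2=3r^2$.

For (b), apply Lemma 1 with $\rho=\bar r/18$ and $V=V_\rho$. If $\|y-z\|\le2r$, then $d<2r+\bar r/6$, which implies $\bar r<3r$. ∎

**LEMMA 3** *If $z,r,m$ are unchanged, an evaluation at a point of $Y$ increases $\Phi$ by more than $1/100$.*

**PROOF** Let $(x',H')$ be the new solution and $\Delta$ the increase. Put

$$\chi=H^{-1}(x'-x),\qquad I+E=(H^{-1}H'^2H^{-1})^{1/2},\qquad A=\sigma^{-2}H^2.$$

Then $\|H'H^{-1}u\|=\|(I+E)u\|$ for all $u$, and

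$$\Delta=\sigma^{-2}\langle x-z,x'-x\rangle+\tfrac12\langle\chi,A\chi\rangle+\operatorname{tr}(AE)+\tfrac12\operatorname{tr}(AE^2)-\ln\det(I+E).$$

For $\tau_i>0$, feasibility of $(x',H')$ and (8) give $\|(I+E)u_i\|\le1+\langle u_i,\chi\rangle$. Consequently

$$c_i:=\langle u_i,\chi\rangle-\langle u_i,Eu_i\rangle\ge0.$$

Let $\lambda_j>-1$ be the eigenvalues of $E$. Using (7) and (8), we obtain

$$\Delta\ge\sum_i\tau_ic_i+\tfrac12\langle\chi,A\chi\rangle+\sum_j\big(\lambda_j-\ln(1+\lambda_j)\big),$$

where every term is nonnegative.

Suppose $\Delta\le1/100$. Then all $\lambda_j\le1/2$. On $(-1,1/2]$ we have $\lambda-\ln(1+\lambda)\ge\lambda^2/3$, so $\operatorname{tr}E^2\le3\Delta$. By (7),

$$\sum_i\tau_i\langle u_i,\chi\rangle^2\le\|\chi\|^2,\qquad\sum_i\tau_i\langle u_i,Eu_i\rangle^2\le\operatorname{tr}E^2.$$

Identity (7) and the Cauchy–Schwarz inequality now yield

$$\|\chi\|^2=\langle\chi,A\chi\rangle+\sum_i\tau_i\langle u_i,\chi\rangle\big(c_i+\langle u_i,Eu_i\rangle\big)\le2\Delta+\|\chi\|\big(\Delta+\sqrt{3\Delta}\big).$$

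Thus $\|\chi\|\le\sqrt{2\Delta}+\Delta+\sqrt{3\Delta}<0.325$, while $\|E\|<0.174$.

Let $(x^+,\xi)$ be the new pair. Dividing its constraint by $\|H\xi\|$ and using $x^+\in Y$ gives $1-\|E\|\le\|\chi\|+1/2$. This contradicts the last two bounds. ∎

For the next two lemmas put $W=\sum_jw_j\ln(\sigma/a_j)$. The inequality $t^2\ln(1/t)\le(1-t^2)/2$ shows that, if there is no drift and $\nu\le m$,

$$\Phi=\frac{D^2}{2\sigma^2}-\frac\nu2+\sum_j\ln\frac\sigma{a_j}\le\frac{3m}2+W. \tag{13}$$

**LEMMA 4** *Suppose there is no drift, $\nu\le m$, $k\le m$, and both $T(0,\eta)$ and $T(k,b)$ are negative. Then*

$$\Phi\le C\big[m+m\ln_+(\sigma/b)+k\ln_+(\sigma/\eta)\big].$$

**PROOF** Let $f(t)=\sum_{a_j\le t}w_j$, so that $W=\int_0^\sigma f(t)\,dt/t$. Since $\Theta\le3m$, the negative tests imply

$$f(t)\le\min\{m,\ 6mt/\eta,\ 2k+6mt/b\}\le\min\{2k,6mt/\eta\}+\min\{m,6mt/b\}.$$

Integration gives

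$$W\le2k\Big(1+\ln_+\frac{3m\sigma}{k\eta}\Big)+m\Big(1+\ln_+\frac{6\sigma}b\Big),$$

with the first term absent when $k=0$. It remains to use $k\ln(3m/k)\le3m$ and (13). ∎

The next lemma allows progress made at one radius to be carried over to another. The loss does not depend on how short the axes have become.

**LEMMA 5** *Consider (6) with data $(z,r,m)$, and again with data $(z',r',m)$ and a list containing the first list. Mark the second solution by primes. Suppose neither solution has drift and $\nu,\nu'\le m$. If $\tilde r\ge\max\{r,r'\}$ and $\|x'-z\|\le4\tilde r$, then*

$$\Phi'\ge\Phi-10m-m\ln(\tilde r/r').$$

**PROOF** Put $\theta=\tilde r/r\ge1$ and $h_j=\langle v_j,H'v_j\rangle\le\sigma'$. By (7), feasibility of $(x',H')$ and (9),

$$\sum_j\frac{w_jh_j}{a_j}=\sum_i\tau_i\langle u_i,H'l_i\rangle\le\sum_i\tau_i\langle l_i,x'-x_i\rangle\le\nu+\frac{D\|x'-z\|}{\sigma^2}\le m+4\sqrt3\,m\theta\le8m\theta.$$

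Hadamard's inequality gives $\det H'\le\prod h_j$. Using the equality in (13) for $\Phi'$, and $0\le w_j\le1$, we find

$$\Phi'+\frac m2\ge\sum_jw_j\ln\frac{\sigma'}{h_j}=W-\nu\ln\frac{\tilde r}{r'}-\sum_jw_j\ln\frac{h_j}{\theta a_j}\ge W-m\ln\frac{\tilde r}{r'}-8m.$$

The last step uses $\ln t\le t$. Finally, $W\ge\Phi-3m/2$ by (13). ∎

**LEMMA 6** *Run SEARCH with arbitrary trial values, and put $R=\max\{\|z^0-x^*\|,\delta\}$.*

*(a) It stops after at most $C[m\ln(2R/\delta)+k\ln_+(R/\eta)]$ evaluations, and its output is within $9R$ of $x^*$.*

*(b) A confirmed output is within $3\rho$ of $x^*$ whenever $\omega(\rho)\ge9\eta R/\delta$.*

*(c) If $(k,\alpha)$ is admissible at all scales up to $R$, an unconfirmed output is within $\delta$ of $x^*$.*

**PROOF** All doublings precede all halvings. By Lemma 1(a), a doubling requires $r<\|z^0-x^*\|$. Hence $\delta\le r\le2R$ at point 1, and the radius changes at most $J=2\log_2(2R/\delta)+1$ times.

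By Lemma 2(a), every evaluation is made with $\nu\le m$ and $D\le\sqrt3\,r$. A halving from radius $r$ moves the anchor by at most $2r$. Successive halvings from $\tilde r$ to $r'$ therefore move it by at most $4\tilde r-4r'$. It follows that all anchors and stored points are within $8R$ of $z^0$, and so within $9R$ of $x^*$. In particular $\bar r\le9R$ and $\bar r/r\le9R/\delta$. Lemma 1(b) with $V=\{0\}$ proves (b).

Consider two consecutive evaluations, separated by $h$ changes of radius, and let $\Phi,\Phi'$ be the optimal values just before them. We claim that

$$\Phi'\ge\Phi+\frac1{100}-11mh.$$

For $h=0$ this is Lemma 3. For $h\ge1$, let $\tilde r$ be the largest radius from the first evaluation to the second. Then $\|x'-z\|\le4\tilde r$ and $\tilde r/r'\le2^h$, so the claim follows from Lemma 5.

Just before the $N$-th evaluation we thus have $\Phi\ge(N-1)/100-11mJ$. Lemma 4 applies with $b=\alpha r/18\ge\sigma$. Since $\sigma\le R$, it gives $\Phi\le C[m+k\ln_+(R/\eta)]$. Each return to point 1 follows an evaluation or a change of radius, so (a) is proved.

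For (c), note that $\bar r/18\le R$, so Lemma 2(b) is available. When the test at point 4 is first positive, all stored points are within $2r$ of $z$. Its median therefore satisfies $\|y-x^*\|<r/2$, and $d\le r$ holds after the halving. As long as $d\le r$, there is no drift, and every median at point 4 satisfies $\|y-x^*\|<r/6$ and $\|y-z\|\le2r$. Thus $d\le r$ is preserved, and an unconfirmed output can occur only with $d\le r\le\delta$. ∎

**LEMMA 7** *CHECK has the following properties.*

*(a) It stops after at most $C[m\ln m+k\ln_+(\delta/\eta)]$ evaluations. Any returned point is within $32\sqrt m\,\delta$ of $z$.*

*(b) If $d\le\delta$ and $(k,\alpha)$ is admissible at scale $\delta$, it does not reject.*

*(c) A median returned at point 3 is within $3\rho$ of $x^*$ whenever $\omega(\rho)\ge\eta\max\{1,d/\delta\}$.*

*(d) If $(k',\alpha')$ is admissible at all scales and $z$ is returned at point 4 or 6, then $d\le50m\delta$.*

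**PROOF** Beyond point 4, Lemma 2(a) gives $\nu\le m$ and $D\le\sqrt3\,r$. Every stored point is therefore within $\sqrt3\,r+\sigma/2\le2r$ of $z$. Also $\sigma/(\alpha\delta)=16/\alpha\le\sqrt m$. Lemma 3 and Lemma 4 with $b=\alpha\delta$ give (a).

Under the assumptions of (b) there is no drift, $\bar r=r$, and all stored points satisfy $\|x_i-x^*\|\ge\delta$. A positive test at point 5 would contradict Lemma 1(b) with $\rho=\delta$.

Statement (c) is Lemma 1(b) with $V=\{0\}$.

For a return at point 4, Lemma 2(b) gives $d<3r\le50m\delta$. For a return at point 6 we adapt the argument of F. John [16]. In this case $Y$ lies within $2\delta$ of $z$, and in particular $D\le2\delta$. Put $\chi=H^{-1}(x^*-x)$. If $\|\chi\|\le1/2$, then $x^*\in Y$ and $d\le2\delta$. Otherwise $x+(x^*-x)/(2\|\chi\|)\in Y$, whence

$$\|x^*-x\|\le8\delta\|\chi\|=\sigma\|\chi\|/2.$$

By (9), $\sum\tau_it_i\le\nu+\|\chi\|/16$. For $\tau_i>0$ we have $t_i=1+\langle u_i,\chi\rangle\ge0$. Considering the two signs of $\langle u_i,\chi\rangle$, we see that $\langle u_i,\chi\rangle^2\le1+\|\chi\|t_i$. Now (7) gives

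$$\|\chi\|^2=\sigma^{-2}\|x^*-x\|^2+\sum_i\tau_i\langle u_i,\chi\rangle^2\le\tfrac12\|\chi\|^2+\nu(1+\|\chi\|).$$

Since $\|\chi\|>1/2$, this implies $\|\chi\|\le6\nu\le6m$. Hence $d\le2\delta+48m\delta\le50m\delta$. ∎

We return to the theorem. Put

$$R_s=\max\{\|x^s-x^*\|,\delta_s\},\qquad \hat R=\max\{\|x^0-x^*\|,1\},\qquad L_s=\ln(1/\gamma_s)=M_s\ln M_s.$$

Then $2\le L_{s+1}/L_s\le3$. Lemmas 6(a) and 7(a) show that $R_{s+1}\le9R_s+1$, so $R_s\le10^s\hat R$. They also show that trial $j$ of iteration $s$ costs at most $C2^j(L_s+\ln\hat R)$ evaluations.

Suppose that a pair $(\tilde k,\tilde\alpha)$ is admissible at all scales up to $R_s$, and put $\kappa=\tilde k+\tilde\alpha^{-2}$. If the first trial with $2^j\ge\kappa$ is reached, it ends the iteration by Lemmas 6(c) and 7(b). Only trials with $2^j<2\kappa$ are therefore run, and iteration $s$ costs at most

$$C\kappa(L_s+\ln\hat R). \tag{14}$$

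Let $s_0$ be the least $s$ with $2^s\ge\Lambda$. By (14) with $\kappa=\bar\kappa$, iterations $0,\dots,s_0$ together cost at most

$$C\bar\kappa\big(L_{s_0}+(s_0+1)\ln\hat R\big)\le C\bar\kappa\Lambda\ln\Lambda.$$

For $s\ge s_0$ the pair $(k_s,\alpha_s)$ is admissible at all scales, so Step III is not reached. Moreover $\ln(9R_s)\le3+3s+2^s\le L_s$, which gives $9\eta_sR_s/\delta_s\le\gamma_s$. Also $50M_s\delta_s\le\gamma_s$, and every point passed to CHECK has $d\le9R_s$. Lemmas 6(b), 7(c) and 7(d), together with $\omega(\rho)\le\rho$, now imply

$$\|x^{s+1}-x^*\|\le3\rho\quad\text{whenever }s\ge s_0\text{ and }\omega(\rho)\ge\gamma_s. \tag{15}$$

Since $\gamma_s\to0$, this proves convergence.

For $s\ge s_0$ we have $\gamma_s\le e^{-\Lambda}\le\omega(\rho_0/3)$. By (15), $R_s\le\rho_0$ for $s>s_0$. Condition 2 and (14) then bound the cost of each such iteration by $C(k+\alpha^{-2})L_s$.

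Let $s_1$ be the least $s\ge s_0$ with $\gamma_s\le\omega(\varepsilon/3)$. By (15) we may take $s(\varepsilon)=s_1+1$. If $s_1>s_0$, then

$$\sum_{s=s_0+1}^{s_1}L_s\le2L_{s_1}\le6L_{s_1-1}<6\ln\frac1{\omega(\varepsilon/3)}.$$

Adding the two costs gives (11). ∎

## 4. CAN THE ESTIMATES BE IMPROVED?

When the constants are known, one call of SEARCH suffices, and the contributions of $k$ and $\alpha$ separate.

**THEOREM 2** *Let:*

1. *$G$ have margin $\omega$ at a solution $x^*$ of (2);*
2. *$(k,\alpha)$ be admissible at all scales up to $R$;*
3. *$x^0\in X$, $\|x^0-x^*\|\le R$ and $0<\varepsilon\le R$.*

*Then $\mathrm{SEARCH}\big(x^0,k,\alpha,\varepsilon,\varepsilon\,\omega(\varepsilon/3)/(9R)\big)$ returns a point within $\varepsilon$ of $x^*$ after at most*

$$C\Big[\alpha^{-2}\ln\frac{2R}\varepsilon+k\ln\frac R{\omega(\varepsilon/3)}\Big] \tag{16}$$

*evaluations.*

**PROOF** The accuracy follows from Lemma 6(b), with $\rho=\varepsilon/3$, and Lemma 6(c). Since $R/\omega(\varepsilon/3)\ge3R/\varepsilon\ge3$, both $2R/\varepsilon$ and $R/\eta$ are at most $(R/\omega(\varepsilon/3))^3$. Lemma 6(a) gives (16). ∎

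The lower bound adapts the classical resisting oracle on a shrinking box [14], [17].

**THEOREM 3** *Let:*

1. *$k\ge0$ be an integer, $0<\alpha\le1/6$, $n\ge k+\alpha^{-2}$ and $X=\mathbb R^n$;*
2. *$\omega(\rho)=\mu\min\{\rho,\rho^p\}$, where $p\ge1$ and $0<\mu\le\min\{\alpha,1/(12\sqrt{k+1})\}$;*
3. *$0<\varepsilon\le1/144$.*

*Consider the single-valued maps that have margin $\omega$ at a solution with $\|x^*\|\le1$ and for which $(k,\alpha)$ is admissible at all scales. If a deterministic method finds $x^*$ to within $\varepsilon$ in at most $N$ evaluations on each of them, then*

$$N\ge c\,(\alpha^{-2}+kp)\ln(1/\varepsilon),$$

*where $c>0$ is an absolute constant.*

**PROOF** We may assume that no point is evaluated twice. Fix $1\le q<n$ and $\beta\in\{0,2\varepsilon\}$. We maintain a box in the span of $e_1,\dots,e_q$, initially centred at $0$ with all half-widths $1/(2\sqrt q)$. The *candidates* are the points $y+\lambda e_n$ with $y$ in the box and $|\lambda|\le\beta$. All have norm at most one.

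At evaluation $t=0,1,\dots$, let $x$ be the requested point, $c^t$ the centre of the box, and $i=1+(t\bmod q)$. Choose $\zeta=\pm e_i$ with $\langle\zeta,c^t-x\rangle\ge0$, and keep only the extreme quarter of the box in the direction $\zeta$. Before this reduction the $i$-th half-width is the largest one and equals

$$h_t=4^{-\lfloor t/q\rfloor}/(2\sqrt q).$$

All candidates are within $\Delta_t=\sqrt q\,h_t+\beta$ of $c^t$. The answer is chosen as follows.

- If $\|x-c^t\|\ge2\Delta_t$, answer $c^t-x$. The inequality in (3) then holds at $x$ with constant $1/3$ for every candidate.
- Otherwise answer $\zeta$. Every remaining candidate $x^*$ satisfies

$$\langle\zeta,x^*-x\rangle\ge h_t/2,\qquad\|x^*-x\|\le3\Delta_t. \tag{17}$$

After finitely many answers, any remaining candidate $x^*$ defines a map: use the given answers at the evaluated points and put $G(x)=x^*-x$ elsewhere. Only the answers $\zeta$ could prevent this map from belonging to the class.

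First take $q=\lfloor1/(36\alpha^2)\rfloor$ and $\beta=0$. By (17), inequality (3) holds with constant $1/(6\sqrt q)\ge\alpha$, so the map is in the class. After at most $N$ answers the half-diagonal of the box is at least $4^{-N/q}/8$. It cannot exceed $\varepsilon$ when the method stops. Hence

$$N\ge q\log_4\frac1{8\varepsilon}\ge\frac1{72\alpha^2}\log_4\frac1{8\varepsilon}.$$

Next, for $k\ge1$, take $q=k$, $\beta=2\varepsilon$ and $V_\rho=\operatorname{span}(e_1,\dots,e_k)$. The answers $\zeta$ lie in $V_\rho$, so (5) holds. If $\sqrt k\,h_t\ge2\varepsilon$, then (17) gives the angle constant $1/(12\sqrt k)\ge\mu$, and (4) holds. Otherwise $\|x^*-x\|\le12\varepsilon$ and $h_t/2\ge\mu4^{-t/k}$. Thus (4) still holds for

$$t\le kp\log_4\frac1{12\varepsilon}.$$

Throughout this time there remain two candidates at distance $4\varepsilon$ from each other, so the method cannot stop. Hence $N\ge kp\log_4(1/(12\varepsilon))$.

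Since $1/(12\varepsilon)\ge\varepsilon^{-1/2}$, the two bounds prove the theorem. ∎

If also $\varepsilon\le\mu$, Theorems 2 and 3 show that the deterministic complexity of this class is $(\alpha^{-2}+kp)\ln(1/\varepsilon)$ up to absolute constants. The leading term of (11), obtained without knowledge of the class, exceeds this by at most a factor $Cp$. We do not know whether that factor can be removed.

## 5. HOW CAN THE CONDITIONS BE VERIFIED?

As in [1], let $G(x)=\partial_y\Psi(x,y)|_{y=x}$, where $\Psi(x,x)=0$. We take $\Psi:X\times\mathbb R^n\to\mathbb R$ to be concave in $y$, and $\partial_y$ to be the superdifferential. Let $\Pi_V$ denote the orthogonal projector onto $V$. One inequality then gives both (4) and (5).

**THEOREM 4** *Let $x^*$ solve (2), let $V$ have dimension at most $k$, and let $0<\mu\le L$, $B>0$. Suppose that*

$$\Psi(x,x^*+u)\ge\frac\mu2\|x-x^*\|^2-\frac L2\|u\|^2-B\|\Pi_Vu\|\quad\text{for }x\in X,\ u\in\mathbb R^n. \tag{18}$$

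*Then $(k,\sqrt{\mu/L})$ is admissible at all scales, and*

$$\omega(\rho)=\min\Big\{\rho\sqrt{\frac\mu{2L}},\ \frac{\mu\rho^2}{4B}\Big\}$$

*is a margin. Consequently, for $\varepsilon\le1$, the algorithm needs at most $C(k+L/\mu)\ln(1/\varepsilon)+N_0$ evaluations, where $N_0$ depends only on $k,\mu,L,B$ and $\|x^0-x^*\|$.*

**PROOF** For $g\in G(x)$, concavity gives

$$\langle g,x^*-x\rangle\ge\Psi(x,x^*+u)-\langle g,u\rangle.$$

With $u=0$ this shows that $g\ne0$ for $x\ne x^*$. With $u=-\omega(\rho)g/\|g\|$ it gives (4). With $u=-(g-\Pi_Vg)/L$ it gives

$$\langle g,x^*-x\rangle\ge\frac\mu2\|x-x^*\|^2+\frac{\operatorname{dist}(g,V)^2}{2L}\ge\sqrt{\mu/L}\,\|x-x^*\|\operatorname{dist}(g,V),$$

and hence (5). Now apply Theorem 1 with $\rho_0=1$ and $\bar\kappa=k+L/\mu$. ∎

**EXAMPLE 1** *Nash equilibria with nonsmooth costs.* Let $X$ be a product of closed convex strategy sets. Player $i$ has payoff $f_i(x)-h_i(x_i)$, where $f_i$ is differentiable and concave in $x_i$, and $h_i$ is finite and convex. Put $F=(\nabla_{x_i}f_i)_i$ and $h(x)=\sum h_i(x_i)$. The equilibria are the solutions of (2) with $G=F-\partial h$, which corresponds to

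$$\Psi(x,y)=\langle F(x),y-x\rangle+h(x)-h(y).$$

Suppose that for an equilibrium $x^*$, some $0<\mu\le L_F$ and all $x\in X$,

$$\langle F(x)-F(x^*),x^*-x\rangle\ge\mu\|x-x^*\|^2,\qquad\|F(x)-F(x^*)\|\le L_F\|x-x^*\|.$$

Suppose also that $h=\psi\circ\phi$, where $\phi:\mathbb R^n\to\mathbb R^q$ has an $L_\phi$-Lipschitz Jacobian and $\psi$ is $L_\psi$-Lipschitz. Let $V$ be spanned by $F(x^*)$ and the $q$ gradients $\nabla\phi_j(x^*)$.

The function $\tilde h(y)=h(y)-h(x^*)-\langle F(x^*),y-x^*\rangle$ is nonnegative on $X$ by (2). For a suitable $B$, Taylor's formula gives

$$\tilde h(x^*+u)\le B\|\Pi_Vu\|+\tfrac12L_\psi L_\phi\|u\|^2.$$

Since $\Psi(x,y)=\langle F(x)-F(x^*),y-x\rangle+\tilde h(x)-\tilde h(y)$, Young's inequality yields (18) with $k=q+1$ and $L=L_F^2/\mu+L_\psi L_\phi$.

The convergence is therefore linear, at a rate that does not involve $n$. The algorithm does not know the decomposition of $G$, and $\psi$ need not be piecewise smooth.

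**EXAMPLE 2** *Maxima of smooth functions.* Let $f$ be the maximum of $q$ convex functions with $L$-Lipschitz gradients. Suppose that $x^*\in X$ and $f(x)-f(x^*)\ge\frac\mu2\|x-x^*\|^2$ on $X$, with $0<\mu\le L$. Then (18) holds for $\Psi(x,y)=f(x)-f(y)$, with $V$ spanned by the $q$ gradients at $x^*$. The coefficient of $\ln(1/\varepsilon)$ is $O(q+L/\mu)$. This is of smaller order than the coefficient $q\sqrt{L/\mu}$ of [10] when $q\gg\sqrt{L/\mu}\gg1$. For $q\ll\sqrt{L/\mu}$ the estimate of [10], which uses function values, is better.

**EXAMPLE 3** *A local criterion.* Let $G$ have a margin $\omega$ and let $G(x^*)$ be bounded. Suppose that for some $0<\mu\le L$,

$$\langle g,x^*-x\rangle\ge\mu\|x-x^*\|^2,\qquad\operatorname{dist}(g,G(x^*))\le L\|x-x^*\|$$

whenever $x\in X$, $\|x-x^*\|\le\rho_1$ and $g\in G(x)$. Take $V=\operatorname{span}G(x^*)$. Then $(\dim V,\mu/L)$ is admissible at all scales up to $\omega(\rho_1)$: use the displayed inequalities near $x^*$ and (4) elsewhere. As $G$ is bounded near $x^*$, a constant multiple of $\rho^2$ serves as a margin for small $\rho$. The coefficient of $\ln(1/\varepsilon)$ in (11) is thus $O(\dim V+L^2/\mu^2)$, which involves only local quantities.

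**EXAMPLE 4** *A moving subspace.* Let $X=\mathbb R^n$, $n\ge2$, and $r_j=2^{-2^j}$ for $j\ge1$. Let $b_j$ run cyclically through $e_1,\dots,e_n$. Put $G(x)=-x-\partial|\langle b_j,x\rangle|$ in the shell $r_j/2\le\|x\|\le r_j$, and $G(x)=-x$ outside these shells. Then $x^*=0$ and $\omega(\rho)=\rho^2/(1+\rho)$ is a margin.

For $r_{j+1}<\rho\le r_j$ take $V_\rho=\operatorname{span}b_j$. In an earlier shell $i<j$ we have $\langle g,-x\rangle\ge r_i^2/4\ge\rho\|g\|/8$. At all other points with $\|x\|\ge\rho$, inequality (5) holds with $\alpha=1$, as it also does for $\rho>r_1$. Hence $(1,1/8)$ is admissible at all scales, and the algorithm converges linearly at an absolute rate.

No fixed proper subspace $V$ would do, for any $\alpha>0$. At $x\perp b_j$ with $\|x\|=r_j$ and $g=b_j-x$, inequality (5) forces $\operatorname{dist}(b_j,V)\le(1+1/\alpha)r_j\to0$. Thus $V=\mathbb R^n$.
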